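\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\xb}{\bar{x}}
\newcommand{\pb}{\bar{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Os}{O^{*}}
\DeclareMathOperator{\viol}{viol}

\title{An exponential lower bound for the dual Simplex-type algorithm\\ on balls whose subsets are all support sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dual algorithm of Cavaleiro and Alizadeh for the smallest enclosing ball of balls on inputs in which every nonempty subset is a support set, so that no ball ever needs to be dropped. If the $m$ radii are equal, every pivot rule solves such an input in at most $m-1$ iterations. For unequal radii, and for $m\geq32$ a multiple of $16$, we construct such inputs in $\RR^m$, of polynomial bit size, on which the most infeasible rule takes at least $2^{m/16}$ iterations from every initial ball. A variant gives the same bound for reoptimizing after two balls are added, under every rule that picks a violation within a prescribed factor of the largest. The cause is the curve search, whose curve can leave the dual feasible region and return to it.
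\end{abstract}

\section{Introduction}

Let $\Pp$ be a set of $m$ balls in $\RR^{n-1}$, where the ball $p\in\Pp$ has center $\pb$ and radius $r_p\geq0$. The smallest ball $B(\xb,\rho)$ that encloses them is the solution of
\begin{equation}\label{primal}\tag{P}
\begin{array}{rl}
\displaystyle\min_{\xb,\rho}&\rho\\
\text{s.t.}&\viol(p):=\norm{\xb-\pb}+r_p-\rho\leq0,\quad p\in\Pp.
\end{array}
\end{equation}
Cavaleiro and Alizadeh \cite{CA} regard (\ref{primal}) as an infimum with respect to the second-order cone, and solve it with a dual Simplex-type algorithm. The algorithm maintains a \emph{support set} $\Ss$, that is, a set of balls none of which can be removed without changing their smallest enclosing ball. An iteration selects a violated ball $p^*$ and moves the center along a curve on which the balls of $\Ss$ stay tight. Whenever the center reaches a facet of the convex hull of the centers in use, a ball is dropped and the search continues on a new curve. The implementation in \cite{CA} selects $p^*$ by the \emph{most infeasible rule}, which maximizes $\viol(p^*)$.

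It is proved in \cite{CA} that the algorithm is finite, but no polynomial bound is given. Fast reoptimization after a small change of the input is put forward there as one of its advantages.

The curve search is what distinguishes this algorithm from its predecessors, the method of Goldfarb and Idnani for quadratic programs \cite{GI} and the method of Dearing and Zeck for points \cite{DZ,CA17}, both of which search along lines. In this paper we show that the curvature alone can have an exponential cost. To separate its effect from the combinatorial difficulty of the input, we consider the following inputs.

\begin{definition}
The set $\Pp$ is \emph{well-centered} if each of its nonempty subsets is a support set.
\end{definition}

For points, these are the vertex sets of the completely well-centered simplices of \cite{VHGR}. On a well-centered input every ball belongs to the optimal support set, and $\Ss\cup\{p^*\}$ is always a support set. A method that solves the subproblem on $\Ss\cup\{p^*\}$ exactly, as does the basis computation for LP-type problems \cite{MSW}, therefore adds each ball once and stops. When the radii are equal, the algorithm of \cite{CA} does the same under every pivot rule (Proposition \ref{prop:equal}). Our main result is that this fails badly for unequal radii.

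\begin{theorem}\label{theo:cold}
Let $m=16K$ for an integer $K\geq2$. There is a well-centered set of $m$ disjoint balls in $\RR^m$, given by rational numbers of $O(m^2)$ bits each, on which the algorithm of \cite{CA} with the most infeasible rule performs at least $2^{m/16}$ iterations. This holds for every initial ball and every way of breaking ties.
\end{theorem}

The phenomenon does not depend on choosing exactly the largest violation. Call a rule \emph{$\tau$-greedy} if the violation of the selected ball is always at least $1/\tau$ times the largest one. Such a rule may be randomized and may depend on the history.

\begin{theorem}\label{theo:warm}
Let $m=16K$ for an integer $K\geq2$, and let $\tau\geq1$ be an integer. There is a well-centered set of $m$ disjoint balls in $\RR^m$, given by rational numbers of $O(m^2\log 2\tau)$ bits each, that contains two balls with the following property. Started at the solution for the other $m-2$ balls, the algorithm of \cite{CA} performs at least $2^{m/16}$ iterations under every $\tau$-greedy rule.
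\end{theorem}

No support set is visited twice, so there are always fewer than $2^m$ iterations, and both bounds are optimal up to the constant in the exponent. Some restriction on the rule is needed in Theorem \ref{theo:cold}: on any input, and from any initial ball, some sequence of choices ends within $2n$ iterations (Proposition \ref{prop:short}).

\medskip

Exponential examples for pivoting methods go back to Klee and Minty \cite{KM}, and we use their general plan of making an algorithm solve a smaller instance twice. The closest earlier results concern Wolfe's method for the minimum norm point \cite{Wolfe}. De Loera, Haddock and Rademacher \cite{DHR} proved an exponential bound for the rule that inserts a point of least norm. Recently, Disser and Mosis \cite{DM} showed that Wolfe's method can simulate the Simplex method, and obtained exponential bounds for several rules, among them the analogue of the most infeasible rule. In those examples an element leaves because the enlarged set is not a basis (a \emph{corral}). That never happens on a well-centered input, and by Proposition \ref{prop:equal} no instance made of points can prove either of our theorems.

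Another difference between points and balls was found by Fischer and G\"artner \cite{FG}, who showed that Welzl's algorithm can fail for balls. Dearing and Cawood \cite{DC} give further primal and dual algorithms for (\ref{primal}) with curved search paths. Our statements are about the algorithm of \cite{CA}.

\medskip

Our balls lie in nearly antipodal pairs, close to the vertices of a cross-polytope. Certain support sets give a whole group of pairs coefficients that are positive but almost zero. During a curve search, the unequal radii perturb these coefficients in proportion to the product of the coefficient and the violation of $p^*$. This product vanishes at both ends of an iteration, so no support set is affected by it. In the middle of the iteration it is large enough to expel the group. The group is a smaller instance of the same kind, and it then has to be solved again.

Section \ref{sec:prelims} recalls the algorithm and gives a small example. The instances are defined in section \ref{sec:instances}, and section \ref{sec:search} analyzes the curve search on them. We count the iterations in section \ref{sec:count}, and close with some observations in section \ref{sec:final}.

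\section{Preliminaries}\label{sec:prelims}

We use the following notation.
\begin{center}
\begin{tabular}{l|l}
$B(\xb,\rho)$ & the current ball; the iterate of \cite{CA} is $x=(-\rho;\xb)$\\
$W$ & the balls that are being kept tight\\
$V$ & the set $W$ together with the entering ball $p^*$, if there is one\\
$\alpha_p$ & the coefficient of $\pb$ in the center $\xb$
\end{tabular}
\end{center}

\subsection{The curve search}

\begin{definition}
A \emph{position} consists of sets $W$ and $V$, with $V=W$ or $V=W\cup\{p^*\}$, and a ball $B(\xb,\rho)$ such that
\begin{enumerate}[(a)]
\item $\xb=\sum_p\alpha_p\pb$, where $\alpha\geq0$, $\sum_p\alpha_p=1$, and $\alpha_p=0$ for $p\notin V$;
\item $\viol(p)=0$ for $p\in W$, and $\viol(p)\geq0$ for $p\in V$.
\end{enumerate}
The position is \emph{at rest} if $V=W$.
\end{definition}

By \cite[\S3.2]{CA}, $\Ss$ is a support set with smallest enclosing ball $B(\xb,\rho)$ if and only if the centers of $\Ss$ are affinely independent and $W=V=\Ss$ gives a position with $\alpha_p>0$ for all $p\in\Ss$. An iteration replaces $\Ss$ by a support set that is contained in $\Ss\cup\{p^*\}$ and has a strictly larger radius. The algorithm stops when no ball is violated \cite[\S4]{CA}.

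In our instances the centers are affinely independent and no ball contains another. In that case an iteration with $|\Ss|=1$ produces $\Ss\cup\{p^*\}$, and any other iteration starts with $W=\Ss$ and proceeds as follows. It increases $\rho$, keeping $W$ tight and keeping $\xb$ in the affine hull of the centers of $V$, on the side where $\alpha_{p^*}\geq0$. If a coefficient $\alpha_p$ with $p\in W$ vanishes, then $p$ is dropped from $W$ (a \emph{partial step}). When $p^*$ becomes tight, $V$ is the new support set (a \emph{full step}). For the lower bounds we need only this consequence:

\begin{quote}
During an iteration, $(\alpha,\xb,\rho)$ moves continuously through positions, $\rho$ does not decrease, $W$ gains no ball, and $W$ loses a ball only at a position where the coefficient of that ball is zero.
\end{quote}

\subsection{Well-centered sets}

\begin{lemma}\label{lem:criterion}
Suppose that, for every support set $\Ss\subseteq\Pp$, all balls of $\Pp\setminus\Ss$ are violated at the smallest enclosing ball of $\Ss$. Then $\Pp$ is well-centered.
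\end{lemma}
\begin{proof}
A nonempty $\mathcal T\subseteq\Pp$ contains a support set $\Ss$ with the same smallest enclosing ball. No ball of $\mathcal T$ is violated there, so $\mathcal T=\Ss$.
\end{proof}

\begin{proposition}\label{prop:equal}
If $\Pp$ is well-centered and all radii are equal, then from a support set $\Ss^0$ the algorithm performs exactly $m-|\Ss^0|$ iterations under every rule.
\end{proposition}
\begin{proof}
The points of the affine hull of the centers of $\Ss\cup\{p^*\}$ that are equidistant from the centers of $\Ss$ form a line. Only one of them has the same distance to $\pb^*$, namely the center of the smallest enclosing ball of $\Ss\cup\{p^*\}$. So the search runs along a segment. The coefficients of $\Ss$ are affine on this segment and positive at both ends, and therefore no ball is dropped.
\end{proof}

With unequal radii this argument breaks down already in $\RR^3$.

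\begin{example}
Let $\Ss$ consist of the points $(0,0,\pm12)$ and the ball $q=B((5,3,0),10)$, and let $p^*$ be the point $(25,0,0)$. The center $(\xi,\zeta,0)$ follows the curve
\[
\xi^2+\zeta^2=\rho^2-144,\qquad 5\xi+3\zeta=10\rho-105,\qquad 3\xi\geq5\zeta,
\]
starting at $\rho\approx12.46$. The point $p^*$ becomes tight at $\rho\approx15.38$. The center is then approximately $(9.62,0.24,0)$ and all four coefficients are positive, so $\Ss\cup\{p^*\}$ is a support set. However, $\alpha_q=\zeta/3$ is negative for $13<\rho<15$. The curve leaves the simplex at $(5,0,0)$ and returns at $(9,0,0)$, and the algorithm drops $q$ at the first of these points.
\end{example}

\section{Description of the instances}\label{sec:instances}

We define two instances that differ only in their parameters. \emph{Instance I}, for Theorem \ref{theo:cold}, has $A=2$. \emph{Instance II}, for Theorem \ref{theo:warm}, has $A=2\tau$. In both cases let
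\[
\Lambda=2A^3,\qquad \delta=A^{-C_0K},\qquad \theta=\delta^{8K+1},
\]
where the integer $C_0$ is a sufficiently large absolute constant. We write $\Os(X)$ for a quantity of absolute value at most $A^{CK}X$, where $C$ is an absolute constant that does not depend on $C_0$. The choice of $C_0$ thus makes every term $\Os(\delta)$ below as small as we need.

\subsection{Chains}

A \emph{chain} is an ordered list of $4K$ indices
\[
a_1,b_1,c_1,d_1,\ a_2,b_2,c_2,d_2,\ \dots,\ a_K,b_K,c_K,d_K,
\]
which we identify with $1,\dots,4K$. The indices $a_k,b_k,c_k,d_k$ form \emph{level} $k$. Their roles will be to amplify the input of the later levels, to block it, to clear those levels, and to drive them again.

For $\mu\in\RR^{4K}$ define affine functions $\lambda_k$, $\ell_i$ and $z_i:=\ell_i-\mu_i$ of $\mu$ by $\lambda_1=1$ and
\begin{equation}\label{eq:chain}
\begin{aligned}
\ell_{a_k}&=\lambda_k, & \ell_{b_k}&=\lambda_k+(A^3-1)\mu_{a_k},\\
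\ell_{c_k}&=\lambda_k+(A^2-1)\mu_{a_k},\qquad & \ell_{d_k}&=\lambda_k+(A-1)\mu_{a_k},\\
\lambda_{k+1}&=z_{b_k}+\mu_{d_k}.
\end{aligned}
\end{equation}
Then $z=\one-T\mu$, where $T$ is a lower triangular integer matrix with unit diagonal and entries $\Os(1)$. Let $T_i$ be its $i$-th column, let $\Delta=\operatorname{diag}(\delta,\delta^2,\dots,\delta^{4K})$, and put
\[
\beta_i=\inner{\Delta T_i}{\Delta\one}=\delta^{2i}(1+\Os(\delta)),\qquad w_i=\Delta T_i/\beta_i .
\]
The vectors $w_i$ are linearly independent, and
\begin{equation}\label{eq:w}
\inner{w_i}{\Delta\one}=1,\qquad \norm{w_i}^2\leq 2\delta/\theta,\qquad \beta_i\geq\theta/(2\delta).
\end{equation}
Finally, let $\phi_i=1-\inner{w_i}{\sum_j\beta_j\mu_jw_j}$. Since $\sum_j\beta_j\mu_jw_j=\Delta(\one-z)$, we have
\begin{equation}\label{eq:phi}
\phi_i=\inner{w_i}{\Delta z}=z_i+\sum_{j>i}\frac{\delta^{2j}T_{ji}}{\beta_i}\,(z_j-z_i).
\end{equation}
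Every coefficient in the last sum is $\Os(\delta)$. For $i=b_k$ the sum involves only the levels after $k$, because $\ell_{c_k}$ and $\ell_{d_k}$ do not depend on $\mu_{b_k}$.

\subsection{The balls}

Take two chains, and place their vectors $w_i$ in the two factors of $\RR^{8K}=\RR^{4K}\times\RR^{4K}$. For an index $i$ in level $k$ of either chain define
\[
\kappa_i=\begin{cases}
\Lambda^k&\text{if } i\in\{b_k,c_k,d_k\},\\
\Lambda^{K+1}-k&\text{if $i=a_k$, in instance I},\\
0&\text{if $i=a_k$, in instance II},
\end{cases}
\qquad r_i=2\theta^4\kappa_i,\qquad v_i=\theta^3\Big(1-\frac{r_i}2\Big)w_i .
\]
By (\ref{eq:w}), $\norm{v_i}^2\leq\theta^5$. Let $L_i$ be the square root of $(1-r_i)^2-\norm{v_i}^2+2k\theta^{12}$, rounded to a multiple of $\theta^{13}$. Then $L_i=1+\Os(\theta^4)$ and
\begin{equation}\label{eq:eta}
\eta_i:=\tfrac12\big(\norm{v_i}^2+L_i^2-(1-r_i)^2\big)=(k+\Os(\delta))\,\theta^{12}.
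\end{equation}
Each of the $8K$ indices $i$ gives a \emph{pair} of balls $i+$ and $i-$, with radius $r_i$ and centers
\[
\pb_{i\pm}=(v_i,\ \pm L_i\mathbf e_i)\in\RR^{8K}\times\RR^{8K},
\]
where the $\mathbf e_i$ are the $8K$ unit vectors. These $m=16K$ balls are disjoint, and their centers are linearly independent. All data are rational numbers of $O(K^2\log A)$ bits.

At a position, we call a pair \emph{full} if both of its balls are in $W$, \emph{thin} if at most one is in $V$, and \emph{empty} if none is in $V$. A pair is neither full nor thin only while its second ball is entering.

\section{Analysis of the curve search}\label{sec:search}

Call a position \emph{large} if $\rho\geq1-\theta^5$. A position with a full pair $i$ is large, since then $\rho\geq L_i+r_i\geq1-\norm{v_i}^2$. Once a run reaches a large position, all of its later positions are large.

\subsection{The equations of a position}

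Consider a position that is large or at rest. Put
\[
y_i=\alpha_{i+}+\alpha_{i-},\qquad \pi=\sum_iy_iv_i,\qquad u=\tfrac12\big(1-\rho^2+\norm{\xb}^2\big),
\]
and let $P_p=\frac12\big(\norm{\xb-\pb}^2-(\rho-r_p)^2\big)$. We have $P_p=0$ on $W$ and $P_p\geq0$ on $V$, and $P_p>0$ implies that $p$ is violated. Expanding the squares and using (\ref{eq:eta}) gives
\begin{equation}\label{eq:power}
P_{i\pm}=G_i\mp L_i^2(\alpha_{i+}-\alpha_{i-}),\quad\text{where}\quad G_i=u-(1-\rho)r_i+\eta_i-\inner{v_i}{\pi}.
\end{equation}

The effect of the curvature will be measured by
\[
D=\sum_p\alpha_pP_p\geq0,
\]
which equals $\alpha_{p^*}P_{p^*}$ during an iteration and is zero at rest. Write $\hat r=\sum_i y_ir_i$ and $\hat\eta=\sum_i y_i\eta_i$. Averaging (\ref{eq:power}) with the weights $\alpha$ gives $D=u-(1-\rho)\hat r+\hat\eta-\norm{\xb}^2$. Eliminating either $u$ or $\norm{\xb}^2$, we obtain
\begin{align}
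(1-\rho)(1+\rho-2\hat r)&=\norm{\xb}^2+2D-2\hat\eta,\label{eq:id1}\\
(1-\rho)(1+\rho-\hat r)&=u+D-\hat\eta.\label{eq:id2}
\end{align}
The vector $(\Delta\one,\Delta\one)$ has norm at most $1/4$, and by (\ref{eq:w}) its inner product with $\pi$ is at least $\theta^3/2$. Hence $\norm{\xb}^2\geq\norm{\pi}^2\geq4\theta^6>2\hat\eta$, and (\ref{eq:id1}) yields
\begin{equation}\label{eq:ulow}
\rho<1\quad\text{and}\quad u\geq\tfrac12\norm{\xb}^2\geq\theta^6 .
\end{equation}

We now normalize the coefficients and the violations:
\[
\mu_i=\frac{\theta^6(1-r_i/2)\,y_i}{\beta_i\,u},\qquad
\gamma_i=\frac{G_i}{(1-r_i/2)\,u},\qquad
\sigma=\frac{\theta^{12}}u,\qquad
\nu=\frac{\theta^4D}u .
\]
From here on, the functions $\lambda_k,\ell_i,z_i,\phi_i$ of each chain are evaluated at these values $\mu_i\geq0$. In particular $\ell_i\geq\lambda_k$ for every $i$ in level $k$.

\begin{lemma}\label{lem:normal}
At a large position we have $u\leq3\theta^5$, $0<\sigma\leq\theta^6$ and $0\leq\nu\leq3\theta^3$. For $i$ in level $k$,
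\begin{equation}\label{eq:gamma}
\gamma_i=\phi_i+k\sigma-\kappa_i\nu+\Os(\delta)(\sigma+\nu).
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq:id2}), $u+D\leq3\theta^5$. Together with (\ref{eq:ulow}) this gives the stated bounds, and also $\sigma\geq\theta^7/3$. Since $1+\rho-\hat r=2+\Os(\theta^4)$ and $\hat\eta=\Os(\theta^6)u$, equation (\ref{eq:id2}) further gives $2(1-\rho)=(u+D)(1+\Os(\theta^4))$. Therefore
\[
(1-\rho)r_i=u\Big(\frac{r_i}2+\kappa_i\nu+\Os(\theta^4)\nu+\Os(\theta^8)\Big).
\]
The definition of $\mu$ and the orthogonality of the two chains give $\inner{v_i}{\pi}=u(1-r_i/2)(1-\phi_i)$. Substituting both expressions and (\ref{eq:eta}) in $G_i$, we find
\[
G_i/u=(1-r_i/2)\phi_i+(k+\Os(\delta))\sigma-\kappa_i\nu+\Os(\theta^4)\nu+\Os(\theta^8).
\]
As $\theta^8\leq3\theta\sigma$, division by $1-r_i/2$ proves (\ref{eq:gamma}).
\end{proof}

The term $k\sigma$ in (\ref{eq:gamma}) will make the instance well-centered. The term $-\kappa_i\nu$, which is present only inside an iteration, will cause the drops.

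\begin{lemma}\label{lem:pair}
At a large position the following hold for every pair $i$.
\begin{enumerate}[(a)]
\item If the pair is empty, then $\mu_i=0$. If it is not empty, then $\gamma_i\geq0$. If it is full, then $\gamma_i=0$.
\item If exactly one of its balls is in $V$, then $\mu_i\leq\theta^5\gamma_i$.
\item If one of its balls is in $W$ and has coefficient zero, then $\mu_i=\gamma_i=0$.
\end{enumerate}
Consequently, no ball of the pair can be dropped while $\mu_i+\gamma_i>0$, and the pair is empty whenever $\mu_i+\gamma_i<0$.
\end{lemma}
\begin{proof}
If both balls are in $V$, then $2G_i=P_{i+}+P_{i-}\geq0$, with equality for a full pair. If only one is in $V$, say $i+$, then $G_i=P_{i+}+L_i^2y_i\geq L_i^2y_i$. This proves (a). It also proves (b), since $\theta^6/\beta_i\leq2\delta\theta^5$. For (c), let $i+\in W$ and $\alpha_{i+}=0$. Then $0\leq G_i=-L_i^2\alpha_{i-}$, so $G_i=y_i=0$.
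\end{proof}

The next lemma shows that the error made in a level is small relative to the input $\lambda_k$ of that level, even when this input is almost zero.

\begin{lemma}\label{lem:level}
At a large position the following hold in each chain, for every level $k$.
\begin{enumerate}[(a)]
\item For $j$ in levels $k,\dots,K$, the numbers $\mu_j,\ell_j,z_j,\phi_j,\gamma_j$ are all $\Os(|\lambda_k|+\sigma+\nu)$. In particular, they are $\Os(1)$ throughout the chain.
\item For $i$ in level $k$,
\[
\mu_i+\gamma_i=\ell_i+k\sigma-\kappa_i\nu+\Os(\delta)\big(|\lambda_k|+\sigma+\nu\big).
\]
\item $\gamma_{b_k}=z_{b_k}+k\sigma-\Lambda^k\nu+\Os(\delta)\big(|z_{b_k}|+|\lambda_{k+1}|+\sigma+\nu\big)$.
\item If $\gamma_{b_k}\geq0$, then $\lambda_{k+1}\geq\Lambda^k\nu-k\sigma-\Os(\delta)(\sigma+\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z$ be the maximum of $|z_j|$ over levels $k,\dots,K$. For these $j$, (\ref{eq:phi}) and (\ref{eq:gamma}) give $\phi_j=z_j+\Os(\delta)Z$ and $\gamma_j=z_j+\Os(\sigma+\nu+\delta Z)$. By Lemma \ref{lem:pair}(a), either $\mu_j=0$ or $\gamma_j\geq0$. Since $\mu_j=\ell_j-z_j$, in both cases
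\[
0\leq\mu_j\leq|\ell_j|+\Os(\sigma+\nu+\delta Z).
\]
We use this in (\ref{eq:chain}), one index at a time, starting at $a_k$. Each of the at most $4K$ steps multiplies the bound obtained so far by at most a fixed power of $A$. Hence all of $\mu_j,\ell_j,z_j$, and so $Z$ itself, are $\Os(|\lambda_k|+\sigma+\nu+\delta Z)$. The term $\Os(\delta)Z$ can be absorbed on the left, and (a) follows; its last statement is the case $k=1$.

Parts (b) and (c) follow from (a), (\ref{eq:phi}) and (\ref{eq:gamma}). For (c) we use that the sum in (\ref{eq:phi}) involves only the levels after $k$.

For (d), put $X=\Lambda^k\nu-k\sigma$. By (c) there is a positive $\epsilon=\Os(\delta)$ with
\[
z_{b_k}+\epsilon|z_{b_k}|\geq X-\epsilon\big(|\lambda_{k+1}|+\sigma+\nu\big).
\]
The left side increases with $z_{b_k}$, and $\lambda_{k+1}\geq z_{b_k}$. Thus $\lambda_{k+1}+2\epsilon|\lambda_{k+1}|\geq X-\epsilon(\sigma+\nu)$. Since $X=\Os(\sigma+\nu)$, this proves (d).
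\end{proof}

\subsection{Every subset is a support set}

\begin{proposition}\label{prop:wc}
Both instances are well-centered.
\end{proposition}
\begin{proof}
Consider the position at rest given by a support set, so that $\nu=0$. By (\ref{eq:power}), a ball of pair $i$ outside the support set has $P_p=G_i$ if the pair is empty, and $P_p=2G_i$ otherwise. By Lemma \ref{lem:criterion} it suffices to prove that $G_i>0$ for every thin pair.

Suppose first that no pair is full. Then $\norm{\xb}^2\geq\sum_iL_i^2y_i^2\geq1/(16K)$. By (\ref{eq:ulow}) we get $u\geq1/(32K)$, and so $G_i=u+\Os(\theta^4)>0$ for all $i$.

Otherwise the position is large. In each chain we prove by induction on $k$ that
\[
\lambda_k\geq-(k-\tfrac12)\sigma .
\]
This is clear for $k=1$. If it holds for $k$, then Lemma \ref{lem:level}(b) and $\ell_i\geq\lambda_k$ give $\mu_i+\gamma_i>0$ throughout level $k$. By Lemma \ref{lem:pair}(a) and (b), every thin pair of that level then has $\gamma_i>0$, as required. In particular $\gamma_{b_k}\geq0$, whether $b_k$ is thin or full, and Lemma \ref{lem:level}(d) gives the inequality for $k+1$.
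\end{proof}

\subsection{The balls that stay}

Call level $k$ \emph{open} if $a_k$ is full and its other three pairs are empty, and \emph{complete} if all four pairs are full. A level is \emph{settled} if it is open or complete.

At a large position, Lemmas \ref{lem:pair} and \ref{lem:level} show that $\mu_i=\Os(\theta^5)$ for a thin pair and $\mu_i=\ell_i+\Os(\delta)$ for a full pair. So (\ref{eq:chain}) gives
\begin{equation}\label{eq:transfer}
\lambda_{k+1}=\Os(\delta)+\begin{cases}
A^3\lambda_k&\text{if $a_k$ is full and $b_k,d_k$ are thin},\\
0&\text{if $b_k$ is full and $d_k$ is thin},\\
A\lambda_k&\text{if level $k$ is complete}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:stay}
At a large position the following hold in each chain.
\begin{enumerate}[(a)]
\item If $\lambda_j\geq3/4$, then $\mu_i+\gamma_i\geq1/2$ throughout level $j$, and no ball of that level can be dropped. If levels $1,\dots,k-1$ are settled, this applies to every level $j\leq k$.
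\item In instance II, no ball of a pair $a_k$ can be dropped.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Lemmas \ref{lem:pair} and \ref{lem:level}(b), and from (\ref{eq:transfer}) with $\lambda_1=1$.

For (b) we claim that $\lambda_k\geq\frac12\nu-(k-\frac12)\sigma$ for all $k$. This is clear for $k=1$. If $b_k$ is empty, then $\lambda_{k+1}\geq\ell_{b_k}\geq\lambda_k$, so the claim passes from $k$ to $k+1$. If $b_k$ is not empty, the claim for $k+1$ follows from Lemma \ref{lem:level}(d). Since $\kappa_{a_k}=0$, Lemma \ref{lem:level}(b) now gives $\mu_{a_k}+\gamma_{a_k}>0$.
\end{proof}

\subsection{The balls that are dropped}

\begin{lemma}\label{lem:clear}
Suppose that an iteration starts at a large position where, in one chain, levels $1,\dots,k-1$ are settled, $b_k$ is full, and $d_k$ is thin. Suppose that one ball of $c_k$ is in the support set and the other is the entering ball. Then at the end of the iteration, in every level $j>k$ of that chain, all pairs $i$ with $\kappa_i\geq\Lambda^j$ are empty.
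\end{lemma}
\begin{proof}
Write $c=c_k$, and say that $c-$ is entering. By Lemma \ref{lem:stay}(a), no ball of levels $1,\dots,k$ is dropped, and $\mu_c+\gamma_c\geq1/2$ throughout the iteration. At its start $\mu_c\leq\theta^5\gamma_c$, and at its end $\gamma_c=0$. By continuity it passes through a position with
\[
\mu_c=\gamma_c\geq1/4.
\]
We show that the pairs in question are empty at this position. They then remain empty until the iteration ends.

We first bound $\nu$ from below. Since $P_{c+}=0$, equation (\ref{eq:power}) gives $P_{c-}=2G_c$ and $2\alpha_{c-}=y_c-G_c/L_c^2$. Moreover,
\[
y_c\geq\mu_c\beta_cu/\theta^6\geq\beta_c/4\qquad\text{and}\qquad G_c/L_c^2\leq2u\gamma_c=2u\mu_c\leq y_c/2,
\]
where we used (\ref{eq:w}) and (\ref{eq:ulow}). As $G_c\geq u/8$, it follows that $D=\alpha_{c-}P_{c-}\geq G_cy_c/2\geq u\beta_c/64$. By (\ref{eq:w}),
\[
\nu\geq\frac{\theta^5}{128\,\delta}.
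\]
Hence both $\sigma$ and $\mu_{d_k}=\Os(\theta^5)$ are $\Os(\delta)\nu$. Since $\gamma_{b_k}=0$ and $\lambda_{k+1}=z_{b_k}+\mu_{d_k}$, Lemma \ref{lem:level}(c) gives
\[
\lambda_{k+1}=(\Lambda^k+\Os(\delta))\,\nu .
\]

We now prove by induction on $j>k$ that $|\lambda_j|\leq\frac32\Lambda^{j-1}\nu$. The case $j=k+1$ has just been shown. Assume the bound for a level $j$. Either $\mu_{a_j}=0$ or $\gamma_{a_j}\geq0$, so Lemma \ref{lem:level}(b) gives $\mu_{a_j}\leq|\lambda_j|+\Os(\delta)\nu$. Therefore every $i$ in level $j$ satisfies
\[
|\ell_i|\leq A^3|\lambda_j|+\Os(\delta)\nu\leq\big(\tfrac34\Lambda^j+\Os(\delta)\big)\nu .
\]
If $\kappa_i\geq\Lambda^j$, then Lemma \ref{lem:level}(b) gives $\mu_i+\gamma_i<0$, so the pair $i$ is empty. In particular $b_j$ and $d_j$ are empty. Thus $|\lambda_{j+1}|=|\ell_{b_j}|\leq\Lambda^j\nu$, which completes the induction.
\end{proof}

\section{The number of iterations}\label{sec:count}

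At a large position at rest, define the \emph{score} of a ball $p\notin W$ to be $\viol(p)/u$. Since $P_p=\Os(\theta^5)$ and $1-\rho\leq\theta^5$,
\[
\viol(p)=\sqrt{(\rho-r_p)^2+2P_p}-(\rho-r_p)=\frac{P_p}{1-r_p}\big(1+\Os(\theta^5)\big).
\]
By (\ref{eq:power}) and Lemma \ref{lem:normal}, a ball of an empty pair $i$ therefore has score
\begin{equation}\label{eq:score}
(1+\theta^4\kappa_i)\,\phi_i+\Os(\theta^5)\;=\;\ell_i+\Os(\delta).
\end{equation}
If one ball of the pair $i$ is in $W$, the other has score $2\ell_i+\Os(\delta)$.

In instance I, call a level \emph{reset} if all four of its pairs are empty. In instance II, call it reset if it is open.

\begin{lemma}\label{lem:count}
Run the algorithm with the most infeasible rule on instance I, or with a $\tau$-greedy rule on instance II. Let $1\leq k\leq K+1$. Suppose that the algorithm is at rest at a large position where, in one chain, levels $1,\dots,k-1$ are settled and levels $k,\dots,K$ are reset. Then, without changing levels $1,\dots,k-1$, it arrives after at least $6(2^{K+1-k}-1)$ further iterations at a support set in which levels $k,\dots,K$ are complete.
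\end{lemma}
\begin{proof}
We use downward induction on $k$. For $k=K+1$ there is nothing to prove, so let $k\leq K$.

Iterations that select a ball of the other chain may occur at any time. They add nothing to our chain, and Lemma \ref{lem:stay} applies during them as well. The algorithm is finite, and by Proposition \ref{prop:wc} it cannot stop while a ball is missing. So as long as our chain is incomplete, a ball of it is eventually selected, and it suffices to compare scores within the chain. Under either rule, a ball is not selected if another score is at least $A-\Os(\delta)$ times its own.

By Lemma \ref{lem:stay}(a), no ball of levels $1,\dots,k$ is dropped as long as levels $1,\dots,k-1$ remain settled. By (\ref{eq:transfer}) and (\ref{eq:score}), the scores in levels $1,\dots,k-1$ are then at most $\lambda_k/A+\Os(\delta)$. There is one exception: if level $k-1$ is open, the balls of $b_{k-1}$ have score $\lambda_k+\Os(\delta)$. We follow the chain through five stages.

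\smallskip\noindent\emph{Stage 1 (instance I only).} We have $\mu=0$ on levels $k,\dots,K$, so $z_j=\lambda_k$ on these levels. By (\ref{eq:phi}), $\phi_j=\lambda_k$ holds exactly there. If level $k-1$ is open, then $z_{b_{k-1}}=\lambda_k$, and so $\phi_{b_{k-1}}=\lambda_k$ as well. Among all these pairs $a_k$ has the largest $\kappa_i$, by a margin of at least $1$. By (\ref{eq:score}), the next ball selected from the chain belongs to $a_k$. Its partner then has score $2\lambda_k+\Os(\delta)$, while all other scores are at most $\lambda_k+\Os(\delta)$. So the partner is selected next.

\smallskip\noindent\emph{Stage 2.} In both instances level $k$ is now open and the later levels are reset. By the induction hypothesis the later levels become complete.

\smallskip\noindent\emph{Stage 3.} The balls missing from levels $k,\dots,K$ are those of $b_k$, $c_k$ and $d_k$. Up to $\Os(\delta)$, their scores are $A^3\lambda_k$, $A^2\lambda_k$ and $A\lambda_k$, and the score of a ball doubles once its partner has entered. While $b_k$ is thin, (\ref{eq:transfer}) gives $\lambda_j\geq3/4$ for all $j$, so nothing is dropped from the chain. Hence the next two balls selected from the chain are those of $b_k$. Whether balls of the later levels are dropped while the second one enters is irrelevant.

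\smallskip\noindent\emph{Stage 4.} While $b_k$ is full and $d_k$ is thin, we have $\lambda_{k+1}=\Os(\delta)$. By Lemma \ref{lem:level}(a), all scores in the later levels are then $\Os(\delta)$. So the next four balls selected from the chain are those of $c_k$, followed by those of $d_k$. Lemma \ref{lem:clear} applies when the second ball of $c_k$ enters. In instance I it empties all pairs of the later levels. In instance II it empties all of them except the pairs $a_j$, which stay full by Lemma \ref{lem:stay}(b). In both cases the later levels are reset, and they remain so until the end of this stage.

\smallskip\noindent\emph{Stage 5.} Level $k$ is now complete and the later levels are reset. By the induction hypothesis they become complete again.

\smallskip
Stages 2 to 5 take at least $2\cdot6(2^{K-k}-1)+6=6(2^{K+1-k}-1)$ iterations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:cold}]
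Take instance I, which is well-centered by Proposition \ref{prop:wc}, and start at any ball. Its partner has violation $2+\Os(\delta)$, and every other ball has violation $\sqrt2+\Os(\delta)$. So the first iteration produces a full pair, and the position is large from then on. In the chain that does not contain this pair, all levels are reset. Lemma \ref{lem:count} with $k=1$ gives at least $6(2^K-1)\geq2^K$ further iterations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:warm}]
Take instance II, and let the two balls be one ball of $c_1$ and one ball of $d_1$ in the first chain. By Proposition \ref{prop:wc} the other $m-2$ balls form a support set, and its position is large. All levels of the second chain are complete, and they stay so by Lemma \ref{lem:stay}(a).

The two scores are $2A^2+\Os(\delta)$ and $2A+\Os(\delta)$. Since $A=2\tau$, the ball of $c_1$ is selected. By Lemmas \ref{lem:clear} and \ref{lem:stay}, this iteration resets levels $2,\dots,K$ and drops nothing from level $1$. The scores in levels $2,\dots,K$ are now $\Os(\delta)$, as in Stage 4, so the ball of $d_1$ is selected next. After that, level $1$ is complete and Lemma \ref{lem:count} applies with $k=2$. In total there are at least $2+6(2^{K-1}-1)\geq2^K$ iterations.
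\end{proof}

\section{Final observations}\label{sec:final}

\noindent\textbf{Other pivot rules.} Theorem \ref{theo:cold} cannot be extended to all rules, even on inputs that are not well-centered.

\begin{proposition}\label{prop:short}
For every set of balls in $\RR^{n-1}$ and every initial ball $q$, some sequence of choices of $p^*$ solves (\ref{primal}) in at most $2n$ iterations.
\end{proposition}
\begin{proof}
Write $\rho(H)$ for the optimal radius of a set $H$ of balls. Let $H_t$ consist of $q$ and an optimal support set, where $t=|H_t|\leq n+1$. For $i=t,\dots,2$, obtain $H_{i-1}$ from $H_i$ by removing a ball other than $q$, chosen so that $\rho(H_{i-1})$ is as large as possible. Then $H_1=\{q\}$.

A subset of $H_i$ with radius greater than $\rho(H_{i-1})$ must contain $H_i\setminus\{q\}$, so there are at most two such subsets. Suppose that the algorithm holds an optimal support set of $H_{i-1}$ and selects violated balls from $H_i$ only. Since the radius increases strictly, it holds an optimal support set of $H_i$ after at most two iterations. Summing over $i$ proves the claim.
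\end{proof}

This sequence is defined in terms of the optimal solution, so it does not give an efficient rule.

\smallskip\noindent\textbf{Related geometric problems.} In the notation of \cite{CA}, the ball $p$ is the point $(-r_p;\pb)$. Adding a constant $R$ to the first coordinate of all these points translates every iterate and changes no decision of the algorithm. By the equivalences in \cite[\S2]{CA}, the same lower bounds therefore hold for two other problems on the balls $B(\pb,R-r_p)$: the smallest intersecting ball, with $R=\max_pr_p$, and the largest enclosed ball, with $R=3$.

\smallskip\noindent\textbf{A safeguard.} On a well-centered input the solution for $\Ss\cup\{p^*\}$ lies on the first curve of the iteration, so every partial step abandons a curve that leads to it. This suggests a simple test before any ball is dropped: check whether one of the points of the curve at which $p^*$ is tight has only positive coefficients, and if so move there. Such a point is the solution for $\Ss\cup\{p^*\}$, so the algorithm remains correct and finite. With this test, every rule solves a well-centered input in at most $m-1$ iterations. We make no claim about the number of iterations of the modified algorithm on other inputs.

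\smallskip\noindent\textbf{The number of distinct radii.} Our instances use $\Theta(m)$ distinct radii, while a single radius gives at most $m-1$ iterations. We do not know whether a bounded number of distinct radii suffices for an exponential bound on well-centered inputs.

\end{document}
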